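# On the Soft-Decision Gain of Binary Linear Codes over the Gaussian Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power penalty of hard-decision detection is analyzed for arbitrary binary linear codes that are sent with binary phase-shift keying (BPSK) over the additive white Gaussian noise (AWGN) channel and decoded optimally. It is shown that, at every block length and every SNR, hard decisions with 2.006 times the power (3.024 dB) leave no more equivocation than soft decisions. The factor 2, below which no universal factor exists, is shown to suffice when the SNR is at most 15 dB and when it is sufficiently large. At a small target word error probability $\varepsilon$, the soft-decision gain is at most 3.024 dB $+\,O(1/\log(1/\varepsilon))$, uniformly over linear codes, and at no target does it exceed 6.74 dB. The worst-case SNR at which hard decisions match the word error probability of soft decisions is found to be $2\,\mathrm{SNR}+O(1)$.

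## I. Introduction

A receiver that slices each symbol before decoding is simpler than one that keeps the matched filter outputs, and the price of this simplification has been studied for decades. The textbook summary is that soft decisions are worth 2 to 3 dB [1]. The lower figure is the factor $\pi/2$ between the two capacities at low SNR. Gursoy in [2] carried the capacity analysis to second order for $M$-ary PSK, with the aim of identifying what soft detection gains. The upper figure arises when a code is fixed and the SNR tends to infinity [3]. Neither calculation bounds the gain of a given code at the SNR where it operates. Capacities concern only the best codes, and the high-SNR limit is not uniform in the code.

Channel comparisons that hold for all codes were studied by Körner and Marton in [4]. They cannot give a 3 dB rule, because nonlinear codes can gain 6 dB. For linear codes, Hązła, Samorodnitsky and Sberlo [5] deduced reliability on symmetric channels from reliability on the erasure channel, and reference [6] refined this approach under a minimum distance assumption.

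The closest work is that of Hassani, Kudekar, Mondelli and Urbanke [7], who placed every symmetric channel between two erasure channels, sharply and for every linear code. Passing through an erasure channel gives a hard-decision SNR that matches soft decisions at SNR $s$. For large $s$, this SNR is $2s+\frac12\log s+O(1)$. As $s\to0$, the resulting penalty tends to 3.55 dB for the equivocation, and it is unbounded for the word error probability.

In this paper, we compare the two receivers directly. For the equivocation of every binary linear code, we prove the 3 dB rule exactly outside a bounded interval of SNRs lying above 15 dB, and to within 0.014 dB inside that interval. For the word error probability, we obtain a bounded penalty at all SNRs and remove the logarithmic term. We use the interpolation path of [7] together with two new comparisons. The first spreads the single reliability value of a hard decision over many values. The second rearranges reliabilities by using the central symmetry of the faces of the decoding region.

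## II. Channel Model

A word $c$ is drawn uniformly from a nonzero linear code $\mathcal C\subseteq\mathbb F_2^n$ and is sent as $x_i=(-1)^{c_i}$. The normalized matched filter outputs are
$$y_i=\sqrt{2s}\,x_i+N_i,\qquad i=1,\dots,n,$$
where $s=\mathcal E/N_0$ is the SNR and the $N_i$ are independent standard Gaussian variables. Gray-mapped QPSK amounts to two uses of such a channel.

The soft-decision receiver sees $y$. The hard-decision receiver sees the signs of the $y_i$, each of which is wrong with probability $p=Q(\sqrt{2s})$, where $Q$ is the Gaussian tail function. We write $H_{\rm soft}(s)$ and $H_{\rm hard}(s)$ for the equivocation, that is, the conditional entropy of the word given the observation. We write $P_{\rm soft}(s)$ and $P_{\rm hard}(s)$ for the maximum likelihood word error probability. Logarithms are natural.

We also need intermediate channels. An even finite measure $\beta$ on $\mathbb R$ with $\int e^{\ell/2}d\beta\le1$ defines a channel as follows. On input $x=\pm1$, a finite output $\ell$ has law $e^{x\ell/2}\beta(d\ell)$. With the remaining probability the output is $x\cdot\infty$, which reveals $x$. Each output is thus its own log-likelihood ratio. Let $\varphi_v$ be the centered Gaussian density of variance $v$, and put
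$$\beta_G=e^{-s}\varphi_{\sigma^2},\quad\sigma^2=8s,\qquad\qquad\beta_{Z,L}=\tfrac Z2(\delta_L+\delta_{-L}).$$
The soft-decision channel is $\beta_G$. The hard-decision channel is $\beta_{Z(s),L(s)}$, with $Z(s)=2\sqrt{p(1-p)}$ and $L(s)=\log\frac{1-p}p$. For $F\in\{H,P\}$, we write $\beta\preceq_F\beta'$ if $F(\beta)\le F(\beta')$ for every binary linear code.

The function $\rho(s)=e^{-s}/Z(2s)$ will be used repeatedly. The classical integral for the square of the error function gives
$$\rho(s)^{-2}=\frac4\pi\int_0^1\frac{e^{-2st^2}}{1+t^2}\,dt .$$
Hence $\rho$ increases from $\rho(0)=1$. Moreover,
$$\rho(s)\ge(\pi s/2)^{1/4}\ \ \text{for all }s,\qquad \rho(s)\ge1+0.186\,s\ \ \text{for }s\le2.5. \tag{1}$$
The first bound follows by dropping the denominator and integrating to infinity. For the second, normalize the integrand to a probability density. Then $\rho''$ has the sign of $3(Et^2)^2-2Et^4$. A nonincreasing density is a mixture of uniform densities on intervals $[0,a]$, so $Et^4\ge\frac95(Et^2)^2$. Thus $\rho$ is concave, and $Q(\sqrt{10})<7.83\times10^{-4}$ gives $\rho(2.5)>1.467$.

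Differentiation shows that
$$\frac{d}{db}\log\frac{1-Q(b)}{Q(b)}=\sqrt{8/\pi}\;\rho(b^2/4)^2. \tag{2}$$
From this and $Q(b)\le\frac12e^{-b^2/2}$, we have for all $\chi\ge0$
$$Z(2s+\chi)\le e^{-s-\chi/2}/\rho(s),\qquad L(2s+\chi)\ge\max\{\sigma,2s\}. \tag{3}$$

## III. Linear Codes over Symmetric Channels

### A. General Channels

Define the kernels
$$k_P(u)=e^{-|u|/2},\qquad k_H(u)=\cosh(u/2)\;h\!\left(\frac1{1+e^u}\right),$$
where $h$ is the binary entropy function.

Let coordinate $j$ use a channel $\beta_j$. Fix $i$ and the outputs at the other coordinates. Let $A_\pm$ be the largest joint density of these outputs and a word with $x_i=\pm1$, and put $m=\log(A_+/A_-)$. Let $\psi_i$ be the image under $m$ of the measure with density $\sqrt{A_+A_-}$. Since
$$\min(A_+e^{\ell/2},A_-e^{-\ell/2})=\sqrt{A_+A_-}\,k_P(\ell+m),$$
we have
$$P=1-\int(A_++A_-)+\int(\beta_i*k_P)\,d\psi_i. \tag{4}$$
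Only the last term depends on $\beta_i$. Suppose that all coordinates use $\beta_t$, where the path has bounded support and is differentiable in total variation. Then
$$\frac{d}{dt}P(\beta_t)=\int(\partial_t\beta_t*k_P)\,d\Psi,\qquad\Psi=\sum_i\psi_i. \tag{5}$$

The first lemma restates degradation and the more capable ordering of [4].

**Lemma 1.** *If $\beta*k_F\le\beta'*k_F$ everywhere, then $\beta\preceq_F\beta'$.*

*Proof:* For $F=P$, replace one coordinate at a time in (4). For $F=H$, define $A_\pm$ by sums instead of maxima. The chain rule gives $H=H(X|X_i,Y_{\sim i})+2\int(\beta_i*k_H)\,d\psi_i$, where $Y_{\sim i}$ denotes the other outputs. The same replacement applies. $\square$

**Lemma 2.** *If $\beta\preceq_P\beta'$, then $\beta\preceq_H\beta'$.*

*Proof:* Fix $\mathcal C$ and $R>H(\beta')$. By the Slepian–Wolf theorem with random linear hashing, a uniform word of $\mathcal C^N$ can be recovered with vanishing error from its $\beta'$-outputs and a linear hash of $NR+O(1)$ nats. By symmetry, every coset of the kernel of the hash has the same error probability as the kernel. The kernel is a linear code, so the error also vanishes on $\beta$. Fano's inequality gives $NH(\beta)\le NR+o(N)$. $\square$

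### B. Discrete Channels

Fix a possible output. Let $x^*$ be a most likely word and let $p^*$ be its joint probability with the output. Put $\lambda_i=x_i^*\ell_i$. Every $c\in\mathcal C$ has nonnegative cost $\sum_ic_i\lambda_i$. Let $g_i$ be the least cost of a word with $c_i=1$. When it is finite, $g_i=|\ell_i+m|$.

For finite $g$, the set $\{i:g_i\le g\}$ is the support of the subcode spanned by the words of cost at most $g$. The average cost over this subcode is $\frac12\sum_{g_i\le g}\lambda_i$, so this sum is nonnegative. Summation by parts gives
$$\sum_{i:\,g_i<\infty}\lambda_if(g_i)\ge0\qquad\text{for every nonincreasing }f\ge0. \tag{6}$$
This is a counterpart, with general weights, of [7, Lemma 2]. The next lemma is due to [7], and we include a short proof.

**Lemma 3.** *If $0<L'\le L$ and $\beta_{Z,L}$ is a channel, then $\beta_{Z,L}\preceq_P\beta_{Z,L'}$.*

*Proof:* A symbol is read correctly with probability $u=\frac Z2e^{L/2}$, read wrongly with probability $v=\frac Z2e^{-L/2}$, and otherwise revealed. The word $x^*$ can be chosen independently of $L$. In $1-P=\sum p^*$, fix the outputs other than $i$ and differentiate the $i$th factor. The result is
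$$\frac1{2L}\sum_{\ell_i=\pm L}\lambda_ip^*-\frac12(u-v)(A_++A_-).$$
For each read, the best word that agrees with it and the best word that disagrees differ in probability by $\lambda_ip^*(1-e^{-g_i})/L$. These two differences sum to $(u-v)(A_++A_-)$. Hence
$$\frac{d}{dL}(1-P)=\frac1{2L}\sum p^*\sum_{g_i<\infty}\lambda_ie^{-g_i},$$
which is nonnegative by (6). $\square$

We now spread the two atoms while keeping the sum of their squared masses almost fixed.

**Lemma 4.** *Let $\Delta=9$ and let $J$ be a positive integer. For $0\le\theta<1$, put $\nu=\theta^2/(1-\theta^2)$ and*
$$A=\tfrac Z2\sqrt{1-\theta^2}\;e^{\nu/J+0.012\,\theta}.$$
*Let $\beta^\theta$ have mass $A(\theta^{J-j}+\theta^{J+j})$ at $j\Delta$ for each integer $|j|\le J$. If these measures are channels for $0\le\theta\le\theta_1$, then $\beta_{Z,J\Delta}=\beta^0\preceq_P\beta^{\theta_1}$.*

*Proof:* The measures $\beta=\beta^\theta$ and $\Psi$ are supported on $\Delta\mathbb Z$, whose points we index by integers. For $\theta>0$, let $\kappa_0(j)=\operatorname{sgn}(j)\,\theta^{|j|-1}$, and define the signed measure
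$$T(m)=\sum_j\frac jJ\,\beta(j)\,\kappa_0(j-m).$$
By (5), it suffices to prove the two inequalities
$$\int\big((T+0.012\beta)*k_P\big)\,d\Psi\ge0,\qquad\partial_\theta\beta\ge\frac J{J+\nu}\,T+0.012\beta. \tag{7}$$

For the first, put $r=e^{-\Delta/2}$. The odd sequence $\kappa=\kappa_0*r^{|\cdot|}$ satisfies
$$\kappa(j)=\frac{1-r^2}{1-r\theta}\sum_{a=0}^{j-1}\theta^ar^{j-1-a},\qquad j\ge1.$$
Thus $\kappa(j+1)\le(\theta+r)\kappa(j)$, and $f(j\Delta)=r^j\kappa(j)$ decreases for $j\ge1$. Set $f(0)=f(\Delta)\le r(1+r)<0.012$. Multiply (6) by $p^*/(J\Delta)$ and sum over the outputs, using $p^*e^{-g_i/2}=\sqrt{A_+A_-}\,\beta(\{\ell_i\})$. The terms with $g_i>0$ have $x_i^*=\operatorname{sgn}(\ell_i+m)$, and they give $\int(T*k_P)\,d\Psi$. The terms with $g_i=0$ give at most $0.012\sum_m\beta(m)\Psi(m)$, which is at most $0.012\int(\beta*k_P)\,d\Psi$. This proves the first inequality.

For the second, pairing $j$ with $-j$ shows that $T(m)\le0$ when $|m|>J$. Let $|m|\le J$ and $x=J-m$. The part $A\theta^{J-j}$ of $\beta$ contributes to $T(m)$ the amount
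$$A\theta^{x-1}\Big[\sum_{j=m+1}^J\frac jJ-\sum_{a=1}^{J+m}\frac{m-a}J\,\theta^{2a}\Big].$$
The first sum is at most $x$. Extending the second sum to all $a\ge1$ adds negative terms to it. Hence the bracket is at most $x(1+\nu/J)-\nu+\nu(\nu+1)/J$. After multiplication by $J/(J+\nu)$, it is at most
$$x-\nu+\frac{2\nu(\nu+1)}J=x+\frac{\theta A'}A-0.012\,\theta .$$
This is the required inequality for this part of $\beta$. The other part is its mirror image. $\square$

### C. Continuous Channels

We call a function *unimodal* if it is even and nonincreasing on $[0,\infty)$. We use Prékopa's theorem [8] that marginals of log-concave functions are log-concave.

**Lemma 5.** *(a) Let $\beta$ and $\beta'$ be channels with unimodal densities. If $\int_0^r\beta*k_P\le\int_0^r\beta'*k_P$ for all $r>0$, then $\beta\preceq_P\beta'$. This holds in particular if $\int_0^r\beta\le\int_0^r\beta'$ for all $r>0$.*

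*(b) Let a channel have density $\int\eta_y(\ell-z_y)\,\pi(dy)$, where $\pi$ is finite and each $\eta_y$ is even and log-concave. Assume that the $z_y$, the $\eta_y$ and their supports are uniformly bounded. Assume also that the $\eta_y$ with $z_y\ne0$ have uniformly bounded continuous derivatives. Then $\int D\,d\Psi\ge0$ for*
$$D(\ell)=\int z_y\,\eta_y'(\ell-z_y)\,\pi(dy).$$

*Proof:* Send the zero word, call the outputs $\Lambda_j$, and give $d\in\mathcal C$ the cost $\sum_jd_j\Lambda_j$. Identify a nonzero word $c$ with its support. Let $\Omega_c$ consist of those $\ell\in\mathbb R^c$ with $\sum_j\ell_j=0$ for which no word has negative cost when $\Lambda$ is replaced by $\ell$ on $c$. This set is convex and depends only on the outputs outside $c$. It is also symmetric about the origin, because the cost of $d$ at $-\ell$ equals the cost of $d+c$ at $\ell$.

When the channels have densities, ties have probability zero. Since $\sqrt{A_+A_-}=e^{-m/2}A_+$, symmetry under the subcode $\{d_i=0\}$ gives
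$$\int f\,d\psi_i=\tfrac12E\big[f(m)e^{-m/2};\ m<\infty\text{ and no word with }d_i=0\text{ has negative cost}\big].$$
Split this expectation according to the best word $c$ with $c_i=1$, and put $\ell_i=-m=-\sum_{j\in c\setminus i}\Lambda_j$. The factor $e^{-m/2}$ cancels the factors $e^{\ell_j/2}$ in the output laws on $c\setminus i$. Therefore
$$\int f\,d\psi_i=\frac12\sum_{c\ni i}E\int_{\Omega_c}f(-\ell_i)\prod_{j\in c\setminus i}\beta_j(\ell_j)\,d\ell. \tag{8}$$
Here $d\ell$ is Lebesgue measure in any $|c|-1$ of the coordinates, so it does not depend on $i$. It is a unit point mass if $|c|=1$. In particular, $\psi_i$ is even.

(a) Write each $\beta_j$ as a mixture of indicators of centered intervals. By (8) and Prékopa's theorem, $\psi_i$ is a mixture of $\delta_0$ and indicators of centered intervals. We can therefore replace one coordinate at a time in (4). The last assertion holds because $1_{[-r,r]}*k_P$ is unimodal.

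(b) For fixed labels $y_j$, the function
$$t\mapsto\int_{\Omega_c}\prod_{j\in c}\eta_{y_j}(\ell_j-tz_{y_j})\,d\ell$$
is even and log-concave. Its derivative at $t=1$ is thus nonpositive. Integrate over the labels and the outputs outside $c$, and sum over $c$. By (8), the result is $-2\int D\,d\Psi$. $\square$

## IV. Linear Codes over AWGN Channels

### A. Equivocation

**Theorem 1.** *For every binary linear code and every $s>0$,*
$$H_{\rm hard}(2.006\,s)\le H_{\rm soft}(s).$$
*Moreover, there is an absolute constant $s_0$ such that*
$$H_{\rm hard}(2s)\le H_{\rm soft}(s)\qquad\text{if }s\le32\text{ or }s\ge s_0.$$
*No factor smaller than 2 is valid for all linear codes and all $s$.*

*Proof:* We compare soft decisions at $s$ with hard decisions at $2s+\chi$, and we put $Z=Z(2s+\chi)$. We treat both kernels $k=k_F$, since the case $F=P$ is needed in Theorem 2. Lemma 2 is used without further mention.

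*Step 1: Reduction to one variable.* By (3) and Lemmas 1 and 3, we have $F_{\rm hard}(2s+\chi)\le F_{\rm soft}(s)$ as soon as some $0<L\le\sigma$ satisfies
$$R:=\sup_m\frac{k(m-L)+k(m+L)}{2\,(\varphi_{\sigma^2}*k)(m)}\le e^{\chi/2}\rho(s). \tag{9}$$

Differentiation gives $k_H-4k_H''=\operatorname{sech}(u/2)$. The Fourier transforms of the kernels are therefore
$$\hat k_P(\omega)=\frac4{1+4\omega^2},\qquad\hat k_H(\omega)=\frac{2\pi}{(1+4\omega^2)\cosh\pi\omega}.$$
By the product formula for $\cosh$, each kernel has the form $k=(\int k)\,E\varphi_V$, where $V$ is a sum of independent exponential variables. For $k_P$, we have $\int k=4$ and $EV=8$. For $k_H$, we have $\int k=2\pi$ and $EV=8+\pi^2$.

Let $R(v)$ be the supremum in (9) with $\varphi_v$ in place of $k$. It is nonincreasing in $v$, because convolution preserves inequalities. Also, $\sqrt{v+\sigma^2}\,\varphi_{v+\sigma^2}(m)$ and $v/(v+\sigma^2)$ are nondecreasing in $v$. Two applications of Chebyshev's association inequality give
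$$R\le\frac{E[R(V)(V+\sigma^2)^{-1/2}]}{E[(V+\sigma^2)^{-1/2}]}\le\frac{E[R(V)V^{-1/2}]}{E[V^{-1/2}]}. \tag{10}$$

With $z=L^2/(2\sigma^2)$ and $\tau=L^2/v+2z$, direct substitution yields
$$R(v)=\sqrt{1+\sigma^2/v}\;e^z\,\Gamma(\tau),\qquad\Gamma(\tau)=\sup_x\,e^{-\tau/2-x^2/(2\tau)}\cosh x.$$
We have two bounds on $\Gamma$:
$$\Gamma(\tau)\le e^{-\min(\tau,1)/2},\qquad\Gamma(\tau)\le\tfrac12(1+e^{-\tau}). \tag{11}$$
For the first, use $\log\cosh x\le x^2/2$ when $|x|\le1$ and $\log\cosh x\le|x|-\frac12$ otherwise. For the second, note that the expression being maximized is the mean of the two numbers $e^{-(x\pm\tau)^2/(2\tau)}$. Their product is at most $e^{-\tau}$, and $a+b\le1+ab$ for $a,b\in[0,1]$.

*Step 2: The range $s\le2.5$.* Take $k=k_H$ and $L^2=0.58\,\sigma^2$, and put $\xi=\sigma^2/v$. The first bound in (11) gives
$$R(v)\le\sqrt{1+\xi}\,\max\{e^{-0.29\xi},e^{-0.21}\}\le1+0.21\,\xi.$$
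The last step uses $(1+0.21\xi)e^{0.29\xi}\ge1+\xi/2$, and $1+0.21\xi\ge2\sqrt{0.79\cdot0.21\,(1+\xi)}\ge e^{-0.21}\sqrt{1+\xi}$. Next,
$$\frac{EV^{-3/2}}{EV^{-1/2}}=-\frac{k_H''(0)}{k_H(0)}=\frac{1-\log2}{4\log2}.$$
Hence (10) gives $R\le1+0.186\,s$. By (1), condition (9) holds with $\chi=0$.

*Step 3: The range $2.5\le s\le32$, and the factor 2.006.* Put $L=y/\sqrt2$, so that $z=y^2/(32s)$. The second bound in (11), the first inequality in (10) and Jensen's inequality give
$$\frac R{(\pi s/2)^{1/4}}\le M(s):=\frac{\sqrt{2\pi\,(EV+8s)}}{2\,(\pi s/2)^{1/4}\int k}\,\big[e^zk(0)+e^{-z}k(y)\big].$$
By (1), it suffices to have $M(s)\le e^{\chi/2}$.

The logarithm of the bracket is convex and increasing in $z\ge0$. For fixed $y$, it follows that $\log M$ is convex in $\log s$. Thus $M$ need only be evaluated at the ends of an interval. The values below are rounded up. They use $k_H(0)=\log2$, $k_H(5)<0.2464$ and $k_H(10)<0.0371$. In each row, $L\le\sigma$.

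| Kernel | $y$ | Interval of $s$ | $M$ at left end | $M$ at right end |
|---|---|---|---|---|
| $k_H$ | 5 | $[2.5,10]$ | 0.984 | 0.969 |
| $k_H$ | 10 | $[10,32]$ | 0.967 | 0.990 |
| $k_P$ | 2 | $[0.5,4]$ | 1.82 | 1.74 |
| $k_P$ | 8 | $[4,32]$ | 2.08 | 2.07 |

The first two rows complete the proof of the factor 2 for $s\le32$. For $s\ge32$, keep $k=k_H$ and $y=10$. Then
$$M(s)\le(s/32)^{1/4}\le e^{s/(128e)}\le e^{0.003s},$$
so (9) holds with $\chi=0.006\,s$. Since $H_{\rm hard}$ is nonincreasing, the factor 2.006 is valid for all $s$.

*Step 4: Spreading at large $s$.* Put $K=20$, $\mu=\sqrt{\pi/2}$, $J=\lfloor K\sigma/\Delta\rfloor$ and $\bar\sigma=J\Delta/K$. Then $\bar\sigma\le\sigma$ and $\bar\sigma/\sigma\to1$. Each measure used as a channel below has mass $O(\sigma e^{-\sigma^2/8})$ and is supported on $|\ell|\le(K+1)\sigma$, so it is indeed a channel for large $s$. None of the estimates depends on the code.

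By (3), $J\Delta\le L(2s+\chi)$ for large $s$. Apply Lemma 3, and then Lemma 4 with $\theta=e^{-K/(\mu J)}$. We find that the hard-decision channel is $\preceq_P\beta^\theta$. The measure $\beta^\theta$ has mass $A\,w(j\Delta/\bar\sigma)$ at $j\Delta$, where
$$w(x)=2e^{-K/\mu}\cosh(x/\mu)\,1_{\{|x|\le K\}}.$$

Let $\alpha_F=\sum_jk(j\Delta)/\int k$ and $B=\alpha_FA$. Summation gives $\alpha_H<0.1284$ and $\alpha_P<0.2557$. We have $Z^2/4\le e^{-2s-\chi}/(\sigma\sqrt\pi)$ by (1) and (3). Also, $1-\theta^2\sim2\Delta/(\mu\sigma)$ and $2\nu/J\to\mu/K$. Hence
$$\limsup_{s\to\infty}\Big(\frac B{\beta_G(0)}\Big)^2\le36\sqrt2\;\alpha_F^2\,e^{\mu/K+0.024-\chi}<0.92 \tag{12}$$
for both $(F,\chi)=(H,0)$ and $(F,\chi)=(P,\frac32)$.

*Step 5: Rearranging at large $s$.* We slide the level sets of $w$ to the origin, in the manner of Brascamp, Lieb and Luttinger [9]. For $0<y<w(K)$, the set $\{w>y\}$ is, up to endpoints, $\{x_y\le|x|\le K\}$ for some $x_y\ge0$. For $0<\delta\le\frac16$ and $0\le t\le1$, put
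$$r_y=\tfrac12(K-x_y)+\delta,\qquad z_y(t)=\max\{\tfrac t2(K+x_y),\,r_y\}.$$
Let $\eta$ be the triangular density on $[-\delta,\delta]$, let $\eta_y=\eta*1_{[-r_y,r_y]}$, and define
$$v_t(x)=\int_0^{w(K)}\big[\eta_y(x-z_y(t))+\eta_y(x+z_y(t))\big]\,dy.$$
When $z_y(t)=r_y$, the two terms merge into the even log-concave function $\eta*1_{[-2r_y,2r_y]}$. Thus $v_0$ is unimodal. Also $v_1\ge w$. For fixed $\delta$, the functions $v_t$ and $\partial_tv_t$ are uniformly Lipschitz in $x$ and vanish for $|x|\ge K+\frac12$.

As $\delta\to0$, $v_0$ tends to $w^*(x)=w(K-|x|)1_{\{|x|\le K\}}$, both in $L^1$ and uniformly on $[-1,1]$. For all $r>0$,
$$\frac{\int_0^rw^*}{1+e^{-K/\mu}}\le\int_0^re^{-x/\mu}dx\le\int_0^re^{-x^2/2}dx.$$
The second inequality holds because the integrands have equal integrals over $[0,\infty)$ and cross once, the Gaussian being larger first. We can therefore fix $\delta$ and $\epsilon>0$ so that
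$$\int_0^r\big(v_0+2\epsilon\,1_{[-K-1,K+1]}\big)\le1.02\int_0^re^{-x^2/2}dx\qquad\text{for all }r>0. \tag{13}$$

Let $U$ be the indicator of $|\ell|\le(K+1)\bar\sigma$, and define the densities
$$\beta_t(\ell)=B\big[v_t(\ell/\bar\sigma)+\epsilon(2-t)U(\ell)\big].$$
We show that, for large $s$,
$$\beta^\theta\preceq_F\beta_1\preceq_P\beta_0\preceq_P\beta_G. \tag{14}$$

The term $U$ absorbs errors in the following sense. Suppose that a function $e(m)$ is at most $O(1/\sigma)$ everywhere. Suppose also that, for $|m|\ge(K+1)\bar\sigma$, it is the convolution of $k$ with a signed measure of total variation $O(\sigma)$ supported on $|\ell|\le(K+\frac12)\bar\sigma$. Then, for large $s$,
$$e\le\epsilon\,U*k. \tag{15}$$
Indeed, $U*k\ge k(1)$ on the support of $U$. At distance $x$ from that support, $U*k\ge k(x+1)$, whereas $e=O(\sigma)\,k(x+\bar\sigma/2)$. The ratio of the latter to the former tends to zero uniformly in $x$. This is clear for $k_P$, and it holds for $k_H$ because $k_H(u)\asymp(1+|u|)e^{-|u|/2}$.

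For the first relation in (14), Poisson summation and $\hat k>0$ give $\sum_jk(m-j\Delta)\le\alpha_F\int k$ for all $m$. Since $w\le v_1$ and $v_1$ is Lipschitz,
$$\big(\beta^\theta/B-v_1(\cdot/\bar\sigma)\big)*k\le O(1/\sigma).$$
Now (15) and Lemma 1 apply.

For the second relation, put $D_t=-\partial_tv_t(\cdot/\bar\sigma)$. Lemma 5(b) gives $\int D_t\,d\Psi\ge0$ for $t>0$. Here the merged layers and $U$ are treated as components centered at zero. Since $\int k_P=4$ and $D_t$ has Lipschitz constant $O(1/\sigma)$, (15) applies to $4D_t-D_t*k_P$, uniformly in $t$. By (5),
$$-\frac d{dt}P(\beta_t)=B\int\big((D_t+\epsilon U)*k_P\big)\,d\Psi\ge4B\int D_t\,d\Psi\ge0.$$

For the third relation, (12) gives $1.02B\le\beta_G(0)$ for large $s$. Then (13) and $\bar\sigma\le\sigma$ give $\int_0^r\beta_0\le\int_0^r\beta_G$ for all $r$, and Lemma 5(a) applies.

This proves (14). Consequently, there is an absolute constant $s_0$ such that
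$$H_{\rm hard}(2s)\le H_{\rm soft}(s),\qquad P_{\rm hard}(2s+\tfrac32)\le P_{\rm soft}(s)\qquad\text{for }s\ge s_0. \tag{16}$$

*Step 6: Sharpness.* For the repetition code of length two, $H_{\rm soft}(s)\le e^{-2s}\log2$. With $p=Q(\sqrt{2\gamma s})$, we have $H_{\rm hard}(\gamma s)\ge2p(1-p)\log2=e^{-\gamma s+o(s)}$. Every $\gamma<2$ therefore fails for large $s$. $\square$

*Remark:* We have not proved the factor 2 for $32<s<s_0$, and we have not computed $s_0$. The value $s=32$ is 15.05 dB, where the uncoded bit error probability is already below $10^{-15}$.

*Remark:* Linearity cannot be dropped. Consider the $n$ words of weight one, which also serve as a counterexample in [7]. With soft decisions this is orthogonal signaling, and the threshold is $s\sim\frac14\log n$. Hard decisions fail when many symbols are flipped, so their threshold is $s\sim\log n$. The gain tends to 6.02 dB.

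### B. Word Error Probability

**Theorem 2.** *For every binary linear code and every $s>0$,*
$$P_{\rm hard}(3\pi s/2)\le P_{\rm soft}(s)\qquad\text{and}\qquad P_{\rm hard}(2s+\chi_0)\le P_{\rm soft}(s),$$
*where $\chi_0$ is an absolute constant. If $s\le32$ or $s\ge s_0$, then $\chi_0$ can be replaced by $3/2$. For each $s$, no hard-decision SNR below $2s$ suffices for all linear codes.*

*Proof:* Put $L=L(3\pi s/2)$, and let $\beta_U$ have constant density $1/(4\sinh(L/2))$ on $[-L,L]$. This channel never reveals a symbol, and its reliabilities are at most $L$. It can therefore be simulated from the hard decisions by further flips, with a random flip probability known to the receiver. It suffices to show that $\beta_U\preceq_P\beta_G$.

We first show that the mass of $\beta_U$, which is $x/\sinh x$ with $x=L/2$, is at most $e^{-s}$. With $b^2=3\pi s$, the claim is $\log(\sinh x/x)\ge b^2/(3\pi)$. Put $y=\sqrt{2/\pi}\,b$. By (2), we have $x\ge y$. Differentiating in $b$ shows that it is enough to prove
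$$(\coth y-1/y)\,\rho(b^2/4)^2\ge y/3.$$
For $b^2\le10$, Lambert's continued fraction gives $\coth y-1/y\ge y/(3+y^2/5)$, and (1) gives $\rho^2\ge1+y^2/15$. For $b^2\ge10$, we have $\coth y-1/y\ge\frac12$, and (1) gives $\rho^2\ge\pi y/4$. The claim follows.

Now let $D=(\beta_G-\beta_U)*k_P$. We have just shown that $\int_0^\infty D\ge0$. For $m\ge L$, we have $(\beta_U*k_P)(m)=e^{-m/2}\ge(\beta_G*k_P)(m)$, so $D(m)\le0$. On $(-L,L)$,
$$D/4-D''=\beta_G-\beta_U.$$
Suppose that $D(m_1)<0<D(m_2)$ with $0\le m_1<m_2$. Then $D$ has a positive local maximum at some $m_+\in(m_1,L)$. At that point $\beta_G>\beta_U$, and hence $\beta_G>\beta_U$ throughout $[-m_+,m_+]$. This is impossible at the negative minimum of $D$ in that interval.

Thus $D$ stays nonpositive on $[0,\infty)$ once it has become negative, and $\int_0^rD\ge0$ for all $r$. Lemma 5(a) proves the first inequality of the theorem.

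This inequality gives the constant $3/2$ for $s\le0.5$. The last two rows of the table give it for $0.5\le s\le32$, since $e^{3/4}>2.11$. Equation (16) gives it for $s\ge s_0$. On the remaining bounded interval, the first inequality provides a finite $\chi_0$. Finally, the repetition code of length two has $P_{\rm hard}(2s)=Q(2\sqrt s)=P_{\rm soft}(s)$, and $P_{\rm hard}$ is strictly decreasing. $\square$

The factor $3\pi/2$ covers error probabilities close to one. At small error probabilities, the factor of Theorem 1 is recovered, uniformly in the code and the SNR.

**Corollary 1.** *Suppose that a binary linear code has $P_{\rm soft}(s)=Q(u)$ with $u\ge\sqrt6$, and put $s_1=(1+4/u^2)^2s$. Then*
$$P_{\rm hard}(2.006\,s_1)\le P_{\rm soft}(s).$$
*The factor 2.006 can be replaced by 2 if $s_1\le32$ or $s_1\ge s_0$.*

*Proof:* We have $P_{\rm hard}\le H_{\rm hard}$, because $1-q\le-\log q$ for the largest posterior probability $q$. By Theorem 1, it suffices to show that $H_{\rm soft}(s_1)\le Q(u)$.

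Put $a=\sqrt{2s}$, and let $d$ be the minimum distance. A single pairwise error shows that $a^2d\ge u^2$. Let $W$ be the distance from the noise vector to the set of noise vectors that are decoded correctly at amplitude $a$. The Gaussian isoperimetric inequality [10] gives $\Pr(W>x)\le Q(u+x)\le Q(u)e^{-ux}$. Hence $EW^4\le24\,Q(u)/u^4$.

If the decoder at amplitude $t>a$ errs in $j$ positions, then $W\ge(t-a)\sqrt j$. Since $j=0$ or $j\ge d$, we get $j\le W^4/(d(t-a)^4)$. The minimum mean-square error of the transmitted vector satisfies $\mathrm{mmse}(t)\le4Ej$. With $\epsilon=4/u^2$, the I-MMSE relation [11] gives
$$H_{\rm soft}(s_1)=\int_{(1+\epsilon)a}^\infty t\,\mathrm{mmse}(t)\,dt\le\frac{96\,Q(u)}{u^6}\Big(\frac1{3\epsilon^3}+\frac1{2\epsilon^2}\Big)=\Big(\frac12+\frac3{u^2}\Big)Q(u).$$
This is at most $Q(u)$. $\square$

For a code of rate $R$ bits per symbol, the bit energy is $E_b/N_0=s/R$. Define the threshold of a sequence of codes as the infimum of the bit energies at which its word error probability tends to zero. Letting $u\to\infty$ in Corollary 1 gives the following result.

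**Corollary 2.** *For every sequence of binary linear codes, the hard-decision threshold is at most 2.006 times the soft-decision threshold. It is at most twice that threshold if the latter is below 15 dB, or if the rates tend to zero.*

These results give a design guideline that requires no knowledge of the weight distribution. Under optimal decoding and at sufficiently small word error probabilities, slightly more than 3 dB of power replaces soft detection for every binary linear code.

## V. Linear Codes over Fading Channels

Consider BPSK over the noncoherent Rician channel of [2]. The fading coefficients are independent proper complex Gaussian variables with mean $\bar h\ne0$ and variance $v$, and neither terminal knows them. Given the input $x$, the received signal is Gaussian with mean $\bar h\sqrt{\mathcal E}\,x$ and variance $v\mathcal E+N_0$. Both receivers therefore see an AWGN channel with SNR $|\bar h|^2s/(1+vs)$, and Theorem 1 gives the following result.

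**Corollary 3.** *In this channel, let $1.006\,vs<1$. For every binary linear code, hard decisions at SNR $2.006\,s/(1-1.006\,vs)$ leave no more equivocation than soft decisions at SNR $s$.*

The denominator reflects the penalty for not knowing the channel, since the effective SNR always stays below $|\bar h|^2/v$. When $vs\ge1$, it cannot be doubled. No finite power then lets hard decisions match the soft-decision word error probability of the repetition code of length two.

## References

[1] J. G. Proakis, *Digital Communications*. New York: McGraw-Hill, 1995.

[2] M. C. Gursoy, "On the low-SNR capacity of phase-shift keying with hard-decision detection," in *Proc. IEEE Int. Symp. Inform. Theory*, 2007.

[3] D. Chase, "A class of algorithms for decoding block codes with channel measurement information," *IEEE Trans. Inform. Theory*, vol. 18, pp. 170–182, 1972.

[4] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*. Amsterdam: North-Holland, 1977, pp. 411–423.

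[5] J. Hązła, A. Samorodnitsky, and O. Sberlo, "On codes decoding a constant fraction of errors on the BSC," in *Proc. ACM Symp. Theory of Computing*, 2021.

[6] D. Kougang-Yombi and J. Hązła, "Weight distribution bounds to relate minimum distance, list decoding, and symmetric channel performance," arXiv:2604.02994, 2026.

[7] H. Hassani, S. Kudekar, M. Mondelli, and R. Urbanke, "A sharp Bhattacharyya entropy inequality for binary linear codes," arXiv:2612.21208, 2026.

[8] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, pp. 335–343, 1973.

[9] H. J. Brascamp, E. H. Lieb, and J. M. Luttinger, "A general rearrangement inequality for multiple integrals," *J. Funct. Anal.*, vol. 17, pp. 227–237, 1974.

[10] C. Borell, "The Brunn–Minkowski inequality in Gauss space," *Invent. Math.*, vol. 30, pp. 207–216, 1975.

[11] D. Guo, S. Shamai (Shitz), and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inform. Theory*, vol. 51, pp. 1261–1282, 2005.
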